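# A Short Proof of Finite-Time Distributed Convex Optimization With Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives an elementary proof of the theorem of Feng, Hu, and Cassandras that a super-twisting integral sliding-mode algorithm steers a network with strongly convex quadratic costs to the minimizer of the penalized cost in finite time, despite Lipschitz disturbances. Disturbance rejection follows from one scalar derivative and a geometric series. The gain rule in the original proof is insufficient: it allows any positive proportional gain once the integral gain exceeds the disturbance slope. Among the gains allowed by that rule, the present proof covers exactly those for which the theorem is true. The nonquadratic counterpart is also proved when the agents start at their local minimizers and the initial disturbance is canceled. For continuously differentiable disturbances, it holds under the original gain rule.**

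***Index Terms*—Distributed convex optimization, disturbance rejection, finite-time convergence, super-twisting algorithm.**

## I. Introduction

In distributed optimization, $N$ agents that communicate only with their neighbors seek to solve

$$\min_{\theta\in\mathbb R^n}\ \sum_{i=1}^N f_i(\theta) \tag{1}$$

where $f_i$ is known to agent $i$ alone. Zero-gradient-sum (ZGS) flows solve (1) asymptotically [2], and a finite-time design without disturbances was given in [3]. Feng, Hu, and Cassandras [1] obtained finite-time convergence and disturbance rejection together by adding a super-twisting loop. Their main result, [1, Theorem 1], concerns quadratic costs, and [1, Theorem 4] is its nonquadratic counterpart.

The difficulty in both results is the convergence of the super-twisting loop. In [1], it is handled with the quadratic Lyapunov function of [4]. That function is not locally Lipschitz in the state, so the argument needs an absolute continuity property and Zubov's theorem, in addition to a matrix equation. Other proofs under sufficient gain conditions use a piecewise Lyapunov function [5], phase-plane geometry [6], or a computer-generated certificate [7].

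The exact gain condition comes from the worst-case trajectory. Levant [8] bounded all trajectories by this majorant and evaluated its contraction factor numerically. Seeber and Horn [9] gave a necessary and sufficient criterion. Fomichev and Vysotskii [10] derived a simpler form of it by solving the worst-case system analytically. The stability region and the idea of contracting successive axis crossings belong to these works. The use of a first integral of the worst-case system as a monotone quantity is known from absolute stability theory [11]; see also the construction by characteristics in [12].

Relative to this literature, the contributions are as follows.

1) A short proof of [1, Theorem 1] is given under the exact gain condition (11). In the variable $p=\dot s/\sqrt s$, where $s$ is the sliding variable, one differentiation both identifies the worst disturbance and yields the contraction factor. No trajectory has to be solved for or compared with another. No matrix equation appears, and no Lyapunov function is differentiated at $s=0$.
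2) The same calculation shows that the theorem fails for all other gains admitted in [1]. Condition (11) therefore discards only cases in which the statement is false.
3) A complete proof of [1, Theorem 4] is given under the initialization used in its original proof. For continuously differentiable disturbances, it covers all gains admitted in [1]. For Lipschitz disturbances, it needs the nonstrict form of (11).

Organization: Section II proves the scalar estimates, and Section III states the problem. Sections IV and V treat quadratic and nonquadratic costs. Section VI gives examples, and Section VII concludes. The proof of the main theorem consists of Sections II-C and IV-A.

## II. Preliminaries

### A. Notation

Let $\|\cdot\|$ be the Euclidean norm. For $y\in\mathbb R^n$ and $0<\alpha<1$, put $\mathrm{sig}^\alpha(y)=\|y\|^\alpha\mathrm{sign}(y)$, with the sign taken componentwise. This map is odd and satisfies

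$$y^T\mathrm{sig}^\alpha(y)\ge\|y\|^{1+\alpha},\qquad \|\mathrm{sig}^\alpha(y)\|\le\sqrt n\,\|y\|^\alpha. \tag{2}$$

The vector $\mathbf{sig}^{1/2}(y)$ is obtained by applying the scalar map $\mathrm{sig}^{1/2}$ to each entry.

Solutions are understood in Filippov's sense, and all convergence statements apply to every solution. For a measurable, locally bounded vector field, solutions exist and can be continued as long as they stay bounded [13]. Filippov velocities are convex combinations of limits of nearby velocities. Hence they inherit any inequality that is affine in the velocity and has continuous coefficients.

### B. Graph Theory

The communication graph $\mathcal G$ has weights $a_{ij}=a_{ji}$, which are positive on edges and zero otherwise. Its Laplacian $\mathcal L$ is defined by $(\mathcal Ly)_i=\sum_j a_{ij}(y_i-y_j)$ and is positive semidefinite.

### C. Finite-Time Stability

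Let $V\ge0$ be locally absolutely continuous, $\kappa>0$, and $0<\beta<1$. Then

$$\dot V\le-\kappa V^\beta\ \text{ a.e. on }[T,\infty)\quad\Longrightarrow\quad V(t)=0\ \text{ for }t\ge T+\frac{V(T)^{1-\beta}}{\kappa(1-\beta)}. \tag{3}$$

Indeed, $V$ is nonincreasing, and while it is positive, $V^{1-\beta}$ decreases at a rate of at least $\kappa(1-\beta)$.

Now let $k>0$, let $z$ be a Lipschitz scalar function on $[0,\infty)$, and let

$$\dot s=z-k\,\mathrm{sig}^{1/2}(s),\qquad s(0)=0. \tag{4}$$

Then $s$ is $C^1$, and $\dot s=z$ at every zero of $s$. An *excursion* is a maximal open interval on which $s\ne0$. We consider excursions on which

$$0<a\le c(t)\le b\ \text{ a.e.},\qquad\text{where } c=-\dot z\,\mathrm{sign}(s). \tag{5}$$

For $k^2<8b$, define

$$\rho(k,a,b)=\exp\int_0^\infty\left(\frac{p}{p^2+kp+2a}-\frac{p}{p^2-kp+2b}\right)dp. \tag{6}$$

The integrand is $O(p^{-2})$ at infinity. For $k^2\ge8b$, set $\rho=0$.

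**Lemma 1:** An excursion $(t_0,t_1)$ on which (5) holds satisfies

$$t_1-t_0\le 2|z(t_0)|/a,\qquad |z(t_1)|\le\rho\,|z(t_0)|.$$

In particular, $z(t_0)\neq0$.

*Proof:* By symmetry, take $s>0$. Integrating $\dot s\le z\le z(t_0)-a(t-t_0)$ gives

$$0<s(t)\le z(t_0)(t-t_0)-\tfrac a2(t-t_0)^2.$$

This proves the first bound and shows that $z(t_0)>0$.

For the second bound, we may assume that $z(t_1)\ne0$, so that $z(t_1)<0$. The ratio $p=\dot s/\sqrt s=z/\sqrt s-k$ is locally Lipschitz on the excursion and runs from $+\infty$ to $-\infty$. It satisfies

$$\dot p=-\frac{p^2+kp+2c}{2\sqrt s}.$$

Suppose that $k^2<8b$. Put $c_*(p)=a$ for $p\ge0$ and $c_*(p)=b$ for $p<0$, and let

$$D(p)=p^2+kp+2c_*(p)>0,\qquad F(p)=\int_0^p\frac{q\,dq}{D(q)}.$$

Then $F$ is $C^1$, and (5) gives, almost everywhere,

$$\frac{d}{dt}\Big(\ln\sqrt s+F(p)\Big)=\frac{p}{2\sqrt s}\left(1-\frac{p^2+kp+2c}{D(p)}\right)=\frac{p\,(c_*(p)-c)}{\sqrt s\,D(p)}\le0. \tag{7}$$

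For $R>0$, let $t'$ be the first time at which $p=R$, and let $t''>t'$ be the last time at which $p=-R$. At both times, $\sqrt s=|\dot s|/R$. Thus (7) yields

$$|\dot s(t'')|\le e^{F(R)-F(-R)}\,|\dot s(t')|.$$

As $R\to\infty$, we have $t'\to t_0$ and $t''\to t_1$, and the factor tends to (6). This is the second bound.

If $k^2\ge8b$, apply this bound with $b'>k^2/8$ in place of $b$, and let $b'\downarrow k^2/8$. The subtracted term in (6) increases to a function with a double pole at $p=k/2$, so $\rho(k,a,b')\to0$. ∎

**Lemma 2:** Suppose that (5) holds on every excursion, with the same $a$ and $b$.

a) If $s(\tau)=z(\tau)=0$ and an excursion starts at some $t_0\ge\tau$, then on some excursion contained in $[\tau,t_0]$, the final value of $|z|$ exceeds its initial value.

b) If $\rho<1$, then $s(t)=z(t)=0$ for all $t\ge 2|z(0)|/(a(1-\rho))$.

*Proof:* a) Let $\sigma$ be the first zero of $s$ in $[\tau,t_0]$ at which $|z|\ge|z(t_0)|$. By Lemma 1, $\dot s(\sigma)=z(\sigma)\ne0$. Hence $\sigma>\tau$, and $\sigma$ ends an excursion that starts in $[\tau,\sigma)$. By the choice of $\sigma$, $|z|$ is smaller at the start of that excursion.

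b) Every zero of $s$ with $z\ne0$ starts an excursion. Follow successive excursions from time $0$, stopping if $z=0$ at an endpoint. By Lemma 1, $|z|\le\rho^j|z(0)|$ after $j$ excursions, and their total length $\tau$ is at most $2|z(0)|/(a(1-\rho))$. Whether the sequence is finite or infinite, continuity gives $s(\tau)=z(\tau)=0$. Part a) and Lemma 1 rule out any later excursion. Thus $s=0$ and $z=\dot s=0$ from then on. ∎

## III. Problem Formulation

Agent $i$ has the dynamics

$$\dot x_i=u_i^o+u_i^r+\omega_i,\qquad x_i\in\mathbb R^n \tag{8}$$

where $u_i^o$ is the optimizing input and $\omega_i$ is the disturbance. The rejecting input of [1] is

$$u_i^r=-k_{1i}\mathbf{sig}^{1/2}(s_i)+\phi_i,\qquad \dot\phi_i=-k_{2i}\mathrm{sign}(s_i) \tag{9a}$$

$$s_i=x_i-x_i(0)-\int_0^t u_i^o(\tau)\,d\tau. \tag{9b}$$

**Problem 1:** For the inputs $u_i^o$ of [1], show that $x=\mathrm{col}(x_1,\dots,x_N)$ reaches the relevant minimizer in finite time and remains there.

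**Assumption 1:** The graph $\mathcal G$ is undirected and connected.

**Assumption 2:** Each component of $\omega_i$ is bounded and is Lipschitz with a known constant $L_i\ge0$.

Throughout, the gains obey the rule used in [1],

$$k_{1i}>0,\qquad k_{2i}>L_i. \tag{10}$$

The main theorem also requires

$$\rho_i:=\rho(k_{1i},\,k_{2i}-L_i,\,k_{2i}+L_i)<1. \tag{11}$$

*Remark 1:* In [1], rule (10) is obtained by requiring the matrix $R_{ik}$ in [1, (12)] to be Hurwitz. That matrix varies with time, so being Hurwitz at each instant does not provide a constant Lyapunov matrix. Proposition 1 below shows that (11) is precisely the missing condition.

## IV. Finite-Time Distributed Quadratic Optimization

### A. Proof of the Main Theorem

**Assumption 3:** $f_i(\theta)=\theta^TA_i\theta+B_i^T\theta+C_i$, where $A_i=A_i^T>0$.

The penalized cost

$$P(x)=\sum_{i=1}^N f_i(x_i)+\frac\gamma2\,x^T(\mathcal L\otimes I_n)x,\qquad\gamma>0$$

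has the Hessian $H=\mathrm{diag}\{2A_i\}+\gamma\mathcal L\otimes I_n$, with $\mu=\lambda_{\min}(H)>0$. Its unique minimizer $x^*$ solves

$$2A_ix_i^*+B_i+\gamma\sum_ja_{ij}(x_i^*-x_j^*)=0$$

and is the approximate optimal solution used in [1]. The optimizing input is

$$u_i^o=-\mathrm{sig}^\alpha(g_i),\qquad g_i=\nabla f_i(x_i)+\gamma\sum_{j=1}^Na_{ij}(x_i-x_j),\qquad 0<\alpha<1. \tag{12}$$

**Theorem 1:** Let Assumptions 1–3 hold, and let the gains satisfy (10) and (11). For arbitrary $x_i(0)$ and $\phi_i(0)$, every solution of (8), (9), (12) satisfies $s_i(t)=0$ for $t\ge T_0$ and $x(t)=x^*$ for $t\ge T_1$, where

$$T_0=\max_i\frac{2\|\phi_i(0)+\omega_i(0)\|}{(k_{2i}-L_i)(1-\rho_i)},\qquad T_1=T_0+\frac{2\,[P(x(T_0))-P(x^*)]^{\frac{1-\alpha}2}}{(1-\alpha)(2\mu)^{\frac{1+\alpha}2}}.$$

*Proof:* The vector field in $(x,s,\phi)$ grows at most linearly, so solutions exist for all time. We proceed in two steps.

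*Step 1: the sliding variables vanish.* Let $s$ and $\omega$ be corresponding components of $s_i$ and $\omega_i$, and let $z$ be the same component of $\phi_i+\omega_i$. By (8) and (9), the pair $(s,z)$ satisfies (4) with $k=k_{1i}$. On every excursion,

$$c=k_{2i}-\dot\omega\,\mathrm{sign}(s)\in[k_{2i}-L_i,\;k_{2i}+L_i]. \tag{13}$$

Lemma 2b) gives $s_i=0$ for $t\ge T_0$. Hence $\dot x_i=u_i^o$ from then on.

*Step 2: the cost reaches its minimum.* Put $e=x-x^*$ and $W=P(x)-P(x^*)=\frac12e^THe$. The vector $g=\mathrm{col}(g_i)=\nabla P(x)=He$ satisfies $\|g\|^2\ge2\mu W$. By (2), for almost every $t\ge T_0$,

$$\dot W\le-\sum_{i=1}^N\|g_i\|^{1+\alpha}\le-\|g\|^{1+\alpha}\le-(2\mu W)^{\frac{1+\alpha}2}.$$

The middle inequality follows by summing $\|g_i\|^2\le\|g\|^{1-\alpha}\|g_i\|^{1+\alpha}$. Now (3) gives $W=0$ for $t\ge T_1$. ∎

*Remark 2:* The function $W$ equals the one in [1, (16)], written as the optimality gap. The substantive simplification is in Step 1.

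### B. Exactness of the Gain Condition

The following bounds make (11) easy to check.

**Lemma 3:** For $k>0$ and $0<a\le b$,

$$\rho(k,a,b)\le\min\left\{\frac{\sqrt{2b}}{k},\ \sqrt{\frac ba}\,\exp\left(-\frac{\pi k}{2\sqrt{a+b}}\right)\right\}. \tag{14}$$

*Proof:* We may assume that $k^2<8b$. The integrand in (6) is at most $1/(p+k)-p/(p^2+2b)$, whose integral is $\ln(\sqrt{2b}/k)$. This gives the first bound.

Let $D_+$ and $D_-$ be the two denominators in (6). Since $p=\frac12(D_\pm'\mp k)$,

$$\ln\rho=\frac12\ln\frac ba-\frac k2\int_0^\infty\left(\frac1{D_+}+\frac1{D_-}\right)dp. \tag{15}$$

The last integrand is at least $4/(D_++D_-)=2/(p^2+a+b)$, whose integral is $\pi/\sqrt{a+b}$. ∎

Thus (11) follows from (10) when $L_i=0$, and it always holds for large $k_{1i}$. When $L_i>0$, however, (15) shows that $\rho_i>1$ for all sufficiently small $k_{1i}$.

**Proposition 1:** Let Assumptions 1 and 3 and rule (10) hold, and suppose that $\rho_i\ge1$ for some $i$. For any initial data, there are a periodic disturbance satisfying Assumption 2 and a solution of (8), (9), (12) that does not settle at $x^*$ in finite time. If $\rho_i>1$, the disturbance can be chosen to be $C^1$.

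*Proof:* Drop the index $i$ and write $k=k_1$. By (14), $k^2\le2(k_2+L)<4k_2$. Let $\ell\in[0,L]$, and let $\chi$ be odd and piecewise continuous, with $0\le\chi\le1$ on $(0,\infty)$. Define $D$ and $F$ as in Lemma 1, now with $c_*(p)=k_2-\ell\chi(p)$. Then $D>0$. Put

$$r=\lim_{R\to\infty}e^{F(R)-F(-R)}.$$

By dominated convergence, $r$ is continuous in $\ell$ and under pointwise convergence of $\chi$. It is less than $1$ for $\ell=0$, and it equals $\rho$ for $\ell=L$ and $\chi=\mathrm{sign}$. We can therefore arrange that $r=1$. If $\rho>1$, we can do so with $\chi$ continuous and compactly supported.

Fix $m>0$, let $p$ decrease from $+\infty$ to $-\infty$, and set

$$\sqrt s=me^{-F(p)},\qquad z=(p+k)\sqrt s,\qquad dt=-\frac{2\sqrt s}{D(p)}\,dp. \tag{16}$$

Differentiation gives $\dot s=z-k\sqrt s$ and $\dot z=-c_*(p)$. The function $F(p)-\ln|p|$ has finite limits at $\pm\infty$. Consequently, (16) describes an excursion of finite length $\tau$, with $z(0)>0$ and $z(\tau)=-rz(0)=-z(0)$.

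Extend it by $(s,z)(t+\tau)=-(s,z)(t)$. Solve $\dot\phi=-k_2\mathrm{sign}(s)$ from the given initial value, and put $\omega=z-\phi$. Then $\omega$ has period $2\tau$. On successive excursions, $\dot\omega=\pm\ell\chi(p)$, so $|\dot\omega|\le L$. If $\chi$ is continuous and compactly supported, then $\dot\omega$ is continuous.

Apply $\omega$ to one component of agent $i$, with all other disturbances zero. If $x$ were eventually equal to $x^*$, then $u_i^o$ and $\dot s_i=\dot x_i-u_i^o$ would eventually vanish. This is impossible, because $s$ is periodic and nonconstant. ∎

## V. Finite-Time Distributed Nonquadratic Optimization

**Assumption 4:** Each $f_i$ is twice continuously differentiable and strongly convex.

Let $\theta^*$ be the solution of (1). For these costs, [1] uses the ZGS input

$$u_i^o=-(\nabla^2f_i(x_i))^{-1}\sum_{j=1}^Na_{ij}\,\mathrm{sig}^\alpha(x_i-x_j),\qquad 0<\alpha<1. \tag{17}$$

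The initialization is

$$x_i(0)=\arg\min f_i,\qquad \phi_i(0)+\omega_i(0)=0. \tag{18}$$

With $\phi_i(0)=0$, the second requirement is the condition $\omega_i(0)=0$ of [1, Remark 8], on which the proof of [1, Theorem 4] relies. Case 3 in Section VI shows that it cannot be dropped.

**Theorem 2:** Let Assumptions 1, 2, and 4 and rule (10) hold. Suppose that, for each $i$, either $\omega_i$ is $C^1$ or $\rho_i\le1$. Then for every solution of (8), (9), (17), (18), there is a finite $T$ such that $x_i(t)=\theta^*$ for all $i$ and all $t\ge T$.

*Proof: Step 1: the sliding variables never leave zero.* Take a component pair $(s,z)$ as in Theorem 1, with $k=k_{1i}$ and with $[a,b]$ the interval in (13). By (18), $s(0)=z(0)=0$. If $\rho_i\le1$, Lemmas 1 and 2a) exclude all excursions.

Suppose instead that $\omega_i$ is $C^1$ and $s\not\equiv0$. Let $[0,\tau]$ be the maximal initial interval on which $s$ vanishes. Then $z(\tau)=0$, and every window $[\tau,\tau+\eta]$ with $\eta>0$ contains the start of an excursion.

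Given $\varepsilon>0$, choose $\eta$ so that $\dot\omega$ varies by at most $\varepsilon$ in this window. By (13), each excursion contained in the window satisfies (5) with bounds $[a',b']\subset[a,b]$ such that $b'-a'\le\varepsilon$. By (14), for small $\varepsilon$,

$$\rho(k,a',b')\le\sqrt{1+\varepsilon/a}\;e^{-\pi k/(2\sqrt{2b})}<1.$$

Lemmas 1 and 2a) again give a contradiction. Hence $\dot x_i=u_i^o$ from time $0$.

*Step 2: the ZGS flow reaches the minimizer.* Since the weights are symmetric and $\mathrm{sig}^\alpha$ is odd, (17) gives $\sum_i\nabla^2f_i(x_i)\dot x_i=0$. Together with (18), this yields

$$\sum_{i=1}^N\nabla f_i(x_i(t))=0. \tag{19}$$

Following Lu and Tang [2], put

$$V_\theta=\sum_{i=1}^N\left[f_i(\theta)-f_i(x_i)-\nabla f_i(x_i)^T(\theta-x_i)\right],\qquad V=V_{\theta^*}.$$

Let $\delta$ be the largest value of $\|x_i-x_j\|$ over the edges, and let $a_{\min}$ be the smallest edge weight. Pairing the two ends of each edge and using (2), we obtain

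$$\dot V=\sum_i(x_i-\theta^*)^T\nabla^2f_i(x_i)\dot x_i\le-\sum_{i<j}a_{ij}\|x_i-x_j\|^{1+\alpha}\le-a_{\min}\delta^{1+\alpha}.$$

By strong convexity, $V$ dominates a positive multiple of $\sum_i\|x_i-\theta^*\|^2$. Thus the solution exists for all time, and all $x_i$ remain in a closed ball on which $\nabla^2f_i\le MI_n$ for some $M$.

By (19), $V_\theta-V=\sum_if_i(\theta)-\sum_if_i(\theta^*)\ge0$. Taking $\theta=x_1$ and using Taylor's theorem and connectivity gives

$$V\le V_{x_1}\le\frac M2\sum_i\|x_1-x_i\|^2\le\frac{MN^3}{2}\,\delta^2.$$

Therefore, $\dot V\le-a_{\min}\big(2V/(MN^3)\big)^{(1+\alpha)/2}$, and (3) completes the proof. ∎

*Remark 3:* For merely Lipschitz disturbances, the condition $\rho_i\le1$ is necessary. Suppose that $\rho_i>1$, and take the excursions (16) with $\ell=L_i$ and $\chi=\mathrm{sign}$. Each multiplies $|z|$ by $\rho_i$ and has length proportional to $m$. Join them with alternating signs and $m=\dots,\rho_i^{-2},\rho_i^{-1}$. Their total length is finite, so they form a solution that leaves $s=z=0$. Continue it by the periodic orbit of Proposition 1 with matching amplitude. The resulting disturbance satisfies Assumption 2 and (18), and finite-time settling fails as in that proposition.

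## VI. Examples

**Case 1. The Gains Simulated in [1]:** The first simulation in [1] uses $k_{1i}=1.5i$, $k_{2i}=3i$, and $L_i=1.5i$. By (14), $\rho_i\le\sqrt3\,e^{-0.96\sqrt i}<0.67$, so these gains satisfy (11).

**Case 2. Gains Admitted by (10) That Fail:** Take $k_1=1/2$, $k_2=3/2$, and $L=1$. In (15), $D_+\ge p^2+1$ and $D_-\ge\frac34(p^2+4)$. Hence

$$\ln\rho\ge\tfrac12\ln5-\tfrac14\left(\tfrac\pi2+\tfrac\pi3\right)>0.$$

By Proposition 1, finite-time convergence fails for some periodic $C^1$ disturbance.

**Case 3. An Uncanceled Initial Disturbance:** Consider (17) with $N=2$, $n=1$, $a_{12}=1$, and

$$f_1(\theta)=\tfrac12\theta^2+e^\theta-\theta,\qquad f_2(\theta)=\tfrac12(\theta+1)^2.$$

Start at the local minimizers $x(0)=(0,-1)$. Take $k_{1i}=3$, $k_{2i}=1$, $\phi_i(0)=0$, $\omega_1\equiv\varepsilon>0$, and $\omega_2\equiv0$. Here $\rho_i=0$. Thus $s_2\equiv0$, while $s_1$ is positive on one interval $(0,\tau)$ with $\tau\le2\varepsilon$ and vanishes afterward.

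For small $\varepsilon$, we have $x_1>x_2$ on $[0,\tau]$. The function $G=f_1'(x_1-s_1)+f_2'(x_2)$ starts at zero, and on $(0,\tau)$,

$$\dot G=\left(1-\frac{f_1''(x_1-s_1)}{f_1''(x_1)}\right)(x_1-x_2)^\alpha>0.$$

After $\tau$, $G$ equals the gradient sum and is conserved at a positive value. The agents therefore cannot converge to $\theta^*$.

## VII. Conclusion

The main theorem of [1] has been derived from the monotonicity formula (7), a geometric series, and the decay of the optimality gap. Among the gains admitted in [1], the proof covers all those for which the theorem holds. The same scalar estimates give the nonquadratic theorem under the initialization (18), provided that each agent has a $C^1$ disturbance or satisfies $\rho_i\le1$.
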